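\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Clip}{\mathsf C}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\HS}{\mathrm{HS}}
\def\epsilon{\varepsilon}

\begin{document}

\title{On the Instance Optimality of Kernel Goodness-of-Fit Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel tests of goodness of fit can be run on any domain and for any null
distribution, but their minimax theory for smooth alternatives is tied to
quadratic distances and to conditions on the spectrum. We determine the
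detection boundary in total variation and in Hellinger distance for every null
on every measurable space, at every sample size. The alternatives may form a
ball of any bounded reproducing kernel Hilbert space or of any Dirichlet form,
and in the second case their likelihood ratios need not be bounded. Up to
constants that do not depend on the null or the domain, the boundary is the
value of a concave program over kernels, and a kernel test attains it. For
bounded classes we show more generally that kernel tests are optimal whenever
the smoothness norm has type 2 and the distance has cotype 2, and that neither
exponent can be relaxed. The optimal kernel can differ substantially from those
in use. For a Cauchy null and a Mat\'ern class, it improves on the moderated
MMD test by a power of the sample size.
\end{abstract}

\section{Introduction}

Embedding probability measures into a reproducing kernel Hilbert space (RKHS)
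has become a standard way to build nonparametric tests (Gretton et al., 2012).
The construction asks only for a positive definite kernel on the sample space,
so one recipe serves for vectors, directions, rankings and graphs. It is natural
to ask whether any power is lost in return for this generality.

Balasubramanian, Li and Yuan (2021) studied the question in a minimax framework.
They took the eigenvalues of the kernel to decay polynomially and its
eigenfunctions to be uniformly bounded. In that setting they showed that the
maximum mean discrepancy (MMD) test is suboptimal against smooth alternatives
separated from the null in $\chi^2$ distance, and that moderating the eigenvalues
restores optimality. Hagrass, Sriperumbudur and Li (2024) allowed other spectral
filters and exponential decay, and removed the condition on eigenfunctions for
sufficiently smooth alternatives. See also Li and Yuan (2019), Schrab et al.\
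(2023) and Hagrass and Sriperumbudur (2026). In these works the separation is
measured by a distance of quadratic type, and the rate is read from a decay
exponent.

A second line of research seeks \emph{instance optimal}, or local minimax,
results. It measures separation in total variation and asks for bounds that match
for each null, with constants that do not depend on the null. Such bounds are
known for unrestricted discrete distributions (Valiant and Valiant, 2017; Chhor
and Carpentier, 2020; Zhang, 2026) and for H\"older densities on $\RR^d$
(Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021). They show that the
null can change even the exponent of the rate.

Both lines rely on coordinates in which the noise, the smoothness constraint and
the distance are all essentially diagonal. These are the eigenfunctions in the
first case and the cells of a partition in the second. The same is true of the
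classical theory of quadratic tests (Ermakov, 1990; Baraud, 2002; Ingster and
Suslina, 2003; Comminges and Dalalyan, 2013; Neykov, 2023). For an RKHS ball on a
general domain, with separation in total variation, no such coordinates exist.

We show that they are not needed. Let $P_0$ be any probability measure, write
$u=dP/dP_0-1$, and let the alternatives satisfy $\|u\|_*\le1$. Here $\|\cdot\|_*$
may be the norm of any bounded RKHS, or the square root of any Dirichlet form.
Our main result is that the detection boundary in total variation is of the order
\begin{equation}\label{intro}
\sup\Big\{\int\sqrt{G(x,x)}\,dP_0(x):\ G=\sum_jf_j\otimes f_j,\
\sum_j\|f_j\|_*^2\le1,\ \|G\|_\infty\le1,\ \|G\|_2\le\frac1n\Big\},
\end{equation}
plus an explicit term of size at most $1/n$. The $f_j$ have mean zero under $P_0$,
and $\|G\|_2$ is the norm in $L_2(P_0\otimes P_0)$. The same program with
$G(x,x)$ in place of its square root gives the squared Hellinger boundary. In both
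cases a kernel test attains the boundary. Nothing is assumed about eigenvalues,
eigenfunctions, the null or the geometry of the domain. For an RKHS ball, the
maximizer of (\ref{intro}) is itself an optimal kernel.

We then ask how far the optimality of kernel tests extends. The answer involves
the type and cotype of a norm. For bounded classes, a kernel test is optimal
whenever the smoothness norm has type 2 and the distance has cotype 2. If either
exponent is moved away from 2, all tests based on U- or V-statistics of degree two
can be suboptimal by an arbitrarily large factor.

The program (\ref{intro}) can be evaluated in concrete problems. For a Cauchy null
and a Mat\'ern class of integer smoothness $s\ge2$ it gives $n^{-2s/(4s+1)}$,
whereas the moderated MMD test is inconsistent below $n^{-2/5}$ however it is tuned.
For rough Sobolev densities on $\RR^d$ it shows that the null density $p_0$ enters
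the boundary through $\int p_0^{4s/(6s+d)}$.

Several ideas in the proofs have a history. Optimizing over the second moments of a
prior goes back to Ermakov (1990) and Ingster and Suslina (2003). Juditsky and
Nemirovski (2018) used semidefinite duality and Gaussian priors to prove that linear
estimators are nearly optimal in problems that are not diagonal. The pairing of
type 2 with cotype 2 comes from Kwapie\'n (1972). The main additional difficulty
here is that a Gaussian field is not a density and that likelihood ratios may be
unbounded. We handle it by showing that clipping a Gaussian field keeps it
undetectable, and by using a statistic whose variance is controlled by its mean
under every distribution.

Section \ref{sec:kernel} introduces this statistic. Section \ref{sec:opt} contains
the main result, and Section \ref{sec:type} the results on type and cotype. The two
examples are in Section \ref{sec:ex}. Section \ref{sec:proof} gives the proofs, with
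two lemmas deferred to the appendix.

\section{Operating characteristics of kernel tests}\label{sec:kernel}

\subsection{Background and notation}

Let $P_0$ be a probability measure on a measurable space $\Xcal$. We observe
$n\ge2$ independent draws $X_1,\dots,X_n$ from $dP_u=(1+u)dP_0$ and test $u=0$.
We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for the norms and inner
product with respect to $P_0$ or $P_0\otimes P_0$. Integrals are against $P_0$ unless
another measure is shown. The variables $Z_1,Z_2,\dots$ are independent standard
normal.

Fix $\alpha\in(0,1)$. The \emph{risk} of a test $T$ against a set $\Acal$ is
$\EE_0T+\sup_{u\in\Acal}\EE_u(1-T)$, an empty supremum being zero. Given a class
$\Ucal$ and a distance $D$, we say that $T$ \emph{detects at radius} $\epsilon$ if
its risk against $\{u\in\Ucal:D(u)\ge\epsilon\}$ is at most $\alpha$. The
\emph{detection boundary} $\epsilon_n^*$ is the infimum of the radii at which some
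test detects.

A \emph{kernel} is a function $G=\sum_kg_k\otimes g_k$, with countably many
measurable $g_k$, such that $\|G\|_\infty=\sup_xG(x,x)<\infty$. The squared MMD
between $P_u$ and $P_0$ is $\gamma_G^2(u)=\langle G,u\otimes u\rangle$. The centered
kernel $\bar G$ is obtained by replacing each $g_k$ with $g_k-\int g_k$. We normalize
kernels to lie in
\[
\Gcal_n=\{G:\ \|G\|_\infty\le1,\ \|G\|_2\le1/n\}.
\]

\subsection{Power against arbitrary alternatives}

When $u$ is unbounded, the variance of the empirical MMD can be much larger under
$P_u$ than under $P_0$. A large variance is itself evidence against the null, and
adding the square of the kernel makes use of it. For $G\in\Gcal_n$ let
\[
S_G=\sum_{i\ne j}\big[\bar G(X_i,X_j)+\bar G(X_i,X_j)^2\big],\qquad
T_G=\mathbf 1\{S_G>1+15/\sqrt\alpha\}.
\]
Since $\bar G+\bar G^2$ is a kernel, $S_G$ is an ordinary kernel U-statistic.

\begin{theorem}\label{power}
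Let $A=1300/\alpha$. For every $G\in\Gcal_n$, the test $T_G$ has risk at most
$\alpha$ against the set of all alternatives with $n\gamma_G(u)\ge A$.
\end{theorem}

The second term of $S_G$ plays the part of the collision check in the discrete
$\ell_2$ tester of Diakonikolas and Kane (2016).

\section{Optimal tests for an arbitrary null}\label{sec:opt}

\subsection{Smoothness classes and distances}

Let $\Hcal$ be a linear subspace of $\{u\in L_1(P_0):\int u=0\}$ with a seminorm
$\|\cdot\|_*$, and let
\[
\Ucal=\{u\in\Hcal:\ \|u\|_*\le1,\ u\ge-1\}.
\]
Put $\phi(t)=\max\{-1/2,\min\{t,1/2\}\}$ and $\Clip u=\phi(u)-\int\phi(u)$. We use
two conditions, with a constant $\kappa\ge1$:
\begin{align}
&\EE\Big\|\sum_jZ_jf_j\Big\|_*^2\le\kappa^2\sum_j\|f_j\|_*^2
&&\text{for all finite families in }\Hcal,\tag{T}\label{T}\\
&\Clip u\in\Hcal\ \text{ and }\ \|\Clip u\|_*\le\kappa
&&\text{whenever }\|u\|_*\le1/\kappa.\tag{C}\label{C}
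\end{align}
Condition (\ref{T}) says that $\|\cdot\|_*$ has type 2. Every Hilbertian seminorm
satisfies it with $\kappa=1$. Condition (\ref{C}) says that clipping preserves
smoothness. Both hold in the following cases.

\begin{enumerate}
\item[(a)] \emph{Any bounded kernel.} Let $K$ be a centered kernel and
$\|\cdot\|_*$ its RKHS norm. Then $\kappa=\max\{1,2\|K\|_\infty^{1/2}\}$ works,
because $\Clip u=u$ when $|u|\le1/2$.
\item[(b)] \emph{Any Dirichlet form.} Let $\|u\|_*^2=\Ecal(u)/M^2$, where $\Ecal$
is a Dirichlet form on $L_2(P_0)$ with $\Ecal(1)=0$. Then $\kappa=1$ for every $M$.
This includes $\int|\nabla u|^2dP_0$ on a manifold, the energy of any reversible
Markov chain, and all fractional powers of these, however rough.
\item[(c)] \emph{Sobolev densities.} Let $P_0$ have density $p_0$ on $\RR^d$. For
$0<s\le1$ let $\Ecal_s(\nu)=\int|(-\Delta)^{s/2}\nu|^2dx$, and suppose that
$\Ecal_s(p_0)\le M^2$. Then $\|u\|_*^2=\Ecal_s(p_0u)/M^2$ satisfies both conditions
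with $\kappa=2$. Indeed $p_0\phi(u)$ is the median of $p_0u$ and $\pm p_0/2$, so
comparing increments gives $\|\phi(u)\|_*\le\|u\|_*+1/2$. Centering adds at most
$1/2$.
\item[(d)] \emph{No smoothness.} The zero seminorm has $\kappa=1$. On a countable
domain this is the problem of Valiant and Valiant (2017).
\end{enumerate}

For $1\le p\le2$ we measure separation by
\[
D_p(u)=\Big(\int\min\{|u|^p,|u|\}\Big)^{1/p}.
\]
Thus $D_1$ is twice the total variation distance. The squared Hellinger distance
$\int(\sqrt{1+u}-1)^2$ lies between $D_2^2/6$ and $D_2^2$. In case (a), $D_2^2$ is
also equivalent to the $\chi^2$ and Kullback--Leibler divergences.

\subsection{Minimax optimality}

Call a finite family $(f_j)$ in $\Hcal$ \emph{feasible} if
$\sum_j\|f_j\|_*^2\le1$ and $\sum_jf_j\otimes f_j\in\Gcal_n$. Define
\[
r_n=\sup_{(f_j)\text{ feasible}}\Big\|\Big(\sum_jf_j^2\Big)^{1/2}\Big\|_p,\qquad
d_n=\min\Big\{n^{-1/p},\ \sup_{u\in\Ucal}D_p(u)\Big\}.
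\]

\begin{theorem}\label{main}
Assume (\ref{T}) and (\ref{C}), and let $D=D_p$ with $1\le p\le2$. There are
$c,C>0$, depending only on $\alpha$ and $\kappa$, such that
\[
c\,(r_n+d_n)\le\epsilon_n^*\le C\,(r_n+d_n).
\]
Moreover, for every $\epsilon>C(r_n+d_n)$ there is $G\in\Gcal_n$ such that $T_G$
detects at radius $\epsilon$.
\end{theorem}

The domain, the null and the class may all vary with $n$. The term $d_n$ accounts for
changes on a set that the sample is unlikely to visit. For a Hilbertian seminorm,
$\sum_j\|f_j\|_*^2$ is a linear function of $\sum_jf_j\otimes f_j$. On a finite
domain, $r_n^p$ is then the maximum of a concave function over an explicit convex set
of positive semidefinite matrices.

\subsection{The optimal kernel}

For an RKHS ball, the program that gives the boundary also gives the test. We
normalize $K$ for convenience. Rescaling it changes only the constants.

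\begin{theorem}\label{explicit}
Let $\|\cdot\|_*$ be the RKHS norm of a centered kernel $K$ with
$\|K\|_\infty\le1$. Among all countable sums $G=\sum_jf_j\otimes f_j$ with
$\sum_j\|f_j\|_*^2\le1$ and $\|G\|_2\le1/n$, the integral $\int G(x,x)^{p/2}dP_0(x)$
has a maximizer $G_n$. Any maximizer satisfies
\begin{equation}\label{interp}
\|u\|_p\le r_n\max\{\|u\|_*,\ n\gamma_{G_n}(u)\}\qquad\text{for all }u\in\Hcal.
\end{equation}
Hence $T_{G_n}$ detects at every radius $\epsilon>Ar_n$, and
$\epsilon_n^*\asymp r_n$ with constants depending only on $\alpha$.
\end{theorem}

For $p=2$ the program is diagonal in the eigenbasis and becomes the extremal problem
of Ermakov (1990). We then obtain the analogue of the formula of Baraud (2002) for
Gaussian sequences.

\begin{corollary}\label{spectral}
In Theorem \ref{explicit}, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues
of $K$ in $L_2(P_0)$. For $p=2$,
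\[
(\epsilon_n^*)^2\asymp\max_k\min\{\lambda_k,\sqrt k/n\},
\]
with constants depending only on $\alpha$. The same holds for all $p\in[1,2]$ if a
group acts transitively on $\Xcal$ and preserves $P_0$ and $K$.
\end{corollary}

Eigenvalues of order $k^{-2s/(\theta+1)}$ give the rate $n^{-4s/(4s+\theta+1)}$ of
Balasubramanian, Li and Yuan (2021), for the Hilbertian version of their
interpolation spaces. The second statement covers testing uniformity on spheres and
on permutation groups, two domains that motivated their work. It requires no bound on
the eigenfunctions, and its constants do not depend on the dimension.

\section{Type and cotype}\label{sec:type}

We now let $D$ be an arbitrary seminorm on $\Hcal$. It has cotype 2 with constant
$\kappa$ if $\sum_jD(f_j)^2\le\kappa^2\,\EE D(\sum_jZ_jf_j)^2$ for all finite
families. The $L_p$ norm of any linear transform of $u$, for $1\le p\le2$, has this
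property with a universal constant. Examples are every MMD, the sliced
1-Wasserstein distance, and the total variation distance between marginals.

\begin{theorem}\label{cotype}
Assume (\ref{T}), that $\|u\|_\infty\le\kappa\|u\|_*$ on $\Hcal$, and that $D$ has
cotype 2 with constant $\kappa$. Let $R_n^2$ be the supremum of $\sum_jD(f_j)^2$
over feasible families. Then $\epsilon_n^*\asymp R_n$, with constants depending only
on $\alpha$ and $\kappa$. For every $\epsilon>\kappa AR_n$, some $T_G$ detects at
radius $\epsilon$.
\end{theorem}

To state a converse, call a test \emph{quadratic} if it rejects exactly when
\[
\sum_{i\ne j}F(X_i,X_j)+\sum_iF_1(X_i)>t
\]
for some functions $F,F_1$ and some number $t$. Say that a problem has \emph{gap}
$L$ if, for some $\epsilon$, there is a test that detects at radius $\epsilon$ but
no quadratic test detects at radius $L\epsilon$.

\begin{theorem}\label{converse}
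Let $\mathbb B$ be a Banach space. For every $L$ there are problems of each of the
following kinds, on finite domains, that have gap $L$.
\begin{enumerate}
\item[(i)] $\|\cdot\|_*$ is Hilbertian, $\|u\|_\infty\le\|u\|_*$, and $(\Hcal,D)$ is
isometric to a subspace of $\mathbb B$, provided that $\mathbb B$ fails to have
cotype $q$ for some $q>2$.
\item[(ii)] $D=\|\cdot\|_2$, $\|u\|_\infty\le\|u\|_*$, and $(\Hcal,\|\cdot\|_*)$ is
isometric to a subspace of $\mathbb B$, provided that $\mathbb B$ fails to have
type $q$ for some $q<2$.
\item[(iii)] $\|\cdot\|_*$ is Hilbertian and $D=D_p$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) show that both exponents in Theorem \ref{cotype} are sharp. They
leave open only the endpoint spaces, such as those with every cotype above 2 but not
cotype 2. Part (iii) shows that condition (\ref{C}) cannot be dropped from
Theorem \ref{main}.

\section{Examples}\label{sec:ex}

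\subsection{A null for which moderation is not enough}

Let $(\lambda_k,\varphi_k)$ be the eigenpairs of $K$, and put
$K_\varrho=\sum_k\lambda_k(\lambda_k+\varrho^2)^{-1}\varphi_k\otimes\varphi_k$. The
moderated MMD test of Balasubramanian, Li and Yuan (2021) rejects when
\[
W_\varrho=\frac1{\sqrt2\,n\|K_\varrho\|_2}\sum_{i\ne j}K_\varrho(X_i,X_j)
\]
exceeds a normal quantile $z>0$.

\begin{theorem}\label{cauchy}
Let $P_0$ be the standard Cauchy law and $s\ge2$ an integer. Let $K$ be the centered
version of the Mat\'ern kernel whose RKHS is $H^s(\RR)$, let $\|\cdot\|_*$ be the
RKHS norm of $K$, and let $D=D_1$. Then $\epsilon_n^*\asymp n^{-2s/(4s+1)}$. On the
other hand, if $0<\epsilon_n=o(n^{-2/5})$, then for large $n$ there are $u_n\in\Ucal$
with $D_1(u_n)\ge\epsilon_n$ such that, for every sequence $\varrho_n>0$,
\[
\limsup_{n\to\infty}P_{u_n}(W_{\varrho_n}>z)\le1/(1+z^2).
\]
\end{theorem}

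The tails of $P_0$ create many large eigenvalues whose eigenfunctions carry little
total variation. Moderation must pay for their noise before it reaches the
oscillations in the center. As $s$ grows the optimal rate approaches $n^{-1/2}$,
while the moderated test cannot go below $n^{-2/5}$.

\subsection{Sobolev densities}

Consider case (c) with $d>2s$, so that the class contains unbounded densities. Put
\[
I=\int p_0^{4s/(6s+d)}dx,\qquad
b_n=\big(I^{3s+d/2}M^dn^{-2s}\big)^{1/(4s+d)}.
\]

\begin{theorem}\label{sobolev}
Let $D=D_1$. There are $c,C>0$, depending only on $\alpha$, $s$ and $d$, such that
$\epsilon_n^*\le C(b_n+1/n)$ for all $n$. If $p_0$ is continuous, then
$\epsilon_n^*\ge cb_n$ for all large $n$ when $I<\infty$, and
$n^{2s/(4s+d)}\epsilon_n^*\to\infty$ when $I=\infty$.
\end{theorem}

For H\"older classes the corresponding functional is $\int p_0^{2s/(3s+d)}dx$
(Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021). The two classes share
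the classical rate in $n$, but the Sobolev class keeps it under heavier tails.

\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{power}]
Let $F(x,y)=\langle\Theta(x),\Theta(y)\rangle_{\ell_2}$ be any kernel, and let $X,X'$
be independent draws from the sampling distribution. Then
\[
\EE\langle\Theta(X),\EE\Theta(X)\rangle^2
\le\|\EE\Theta(X)\|^2\,\|\EE\,\Theta(X)\otimes\Theta(X)\|_{\HS}
=\EE F\,(\EE F^2)^{1/2},
\]
where $F=F(X,X')$. With $N=n(n-1)$, Hoeffding's formula for the variance of a
U-statistic and the bound $n-2\le\sqrt N$ give the standard estimate
\begin{equation}\label{var}
\Var\sum_{i\ne j}F(X_i,X_j)\le4(N\EE F)(N\EE F^2)^{1/2}+2N\EE F^2;
\end{equation}
compare Gogolashvili (2026, Theorem 2).

Put $a_k=N\EE\bar G(X,X')^k\ge0$ and $m=\EE S_G=a_1+a_2$. Since $|\bar G|\le4$, we
have $a_4\le16a_2$. Applying (\ref{var}) to $\bar G$ and to $\bar G^2$ yields
\[
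\Var\,S_G\le2\big(4a_1a_2^{1/2}+2a_2+16a_2^{3/2}+32a_2\big)\le40m^{3/2}+68m.
\]
Under $P_0$ we have $a_1=0$. Centering is an orthogonal projection in
$L_2(P_0\otimes P_0)$, so $a_2\le n^2\|G\|_2^2\le1$. By Chebyshev's inequality the
type I error is at most $108\alpha/225<\alpha/2$. If $n\gamma_G(u)\ge A$, then
$m\ge a_1=N\gamma_G^2(u)\ge A^2/2$, which exceeds twice the threshold. The type II
error is then at most $4\Var(S_G)/m^2\le432/\sqrt m<\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In this proof $\lesssim$ hides constants that depend only on $\alpha$ and $\kappa$.

\medskip\noindent{\bf Upper bound.}
We start from a duality statement that holds for any set of alternatives.

\begin{lemma}\label{dual}
Let $\Acal\subset L_1(P_0)$. Either some $G\in\Gcal_n$ satisfies $n\gamma_G(u)\ge A$
for all $u\in\Acal$, or there is a finite convex combination
$\Sigma=\sum_j\omega_ju_j\otimes u_j$ with $u_j\in\Acal$ such that
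\begin{equation}\label{small}
\langle G,\Sigma\rangle\le A^2\max\{\|G\|_2/n,\ \|G\|_\infty/n^2\}
\qquad\text{for every kernel }G.
\end{equation}
In the second case put $\sigma(x)=\Sigma(x,x)^{1/2}$, $\ell=1/\max\{1,\sigma\}$ and
$\Sigma'(x,y)=\ell(x)\Sigma(x,y)\ell(y)$. Then $\|\Sigma'\|_2\le A^2/n$.
\end{lemma}

Apply the lemma to $\Acal=\{u\in\Ucal:D_p(u)\ge\epsilon\}$. In the first case $T_G$
detects at radius $\epsilon$, by Theorem \ref{power}. In the second case $\Acal$ is
not empty, so $\epsilon\le\sup_\Ucal D_p$. It therefore suffices to show that the
second case implies $\epsilon^p\lesssim r_n^p+1/n$.

\emph{Step 1: large values contribute little.} Let $\sigma_1=\min\{\sigma,1\}$ and
$B=\{\sigma>1\}$, so that $P_0(B)\le\int\sigma_1^2\le\int\sigma_1^p$. Put
$\beta^2=\sum_j\omega_j(\int_Bu_j)^2$. Taking $G=\mathbf 1_B\otimes\mathbf 1_B$ in
(\ref{small}) gives
\begin{equation}\label{beta}
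\beta\le A\,(P_0(B)+1/n).
\end{equation}
We have $|u_j|\le u_j+2$ because $u_j\ge-1$, and $\sum_j\omega_j|u_j|^p\le\sigma^p$
because $p\le2$. Hence
\begin{equation}\label{step1}
\epsilon^p\le\sum_j\omega_j\Big(\int_{B^c}|u_j|^p+\int_B|u_j|\Big)
\le\int\sigma_1^p+2P_0(B)+\beta\lesssim\int\sigma_1^p+\frac1n.
\end{equation}

\emph{Step 2: a feasible family.} Let $\delta=1/(2\kappa^2)$ and
$g=\delta\sum_j\omega_j^{1/2}Z_ju_j$. By (\ref{T}) and Markov's inequality, the event
$E=\{\|g\|_*\le1/\kappa\}$ has probability at least $3/4$. Put $v=\phi(g)$ and
$w=\mathbf 1_E\,\Clip g$. Then $|w|\le1$, and $\|w\|_*\le\kappa$ by (\ref{C}).

Since $\phi$ is odd, $\EE v(x)=0$. Also $\EE v(x)^2\le\sigma_1(x)^2$. Let $\rho$ be
the correlation of $g(x)$ and $g(y)$. The Hermite components of order $k\ge1$ of
$v(x)$ and $v(y)$ have correlation $\pm\rho^k$, so the Cauchy--Schwarz inequality
gives
\[
|\EE v(x)v(y)|\le|\rho|\,\sigma_1(x)\sigma_1(y)=|\Sigma'(x,y)|.
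\]
Thus $\|\EE\,v\otimes v\|_2\le A^2/n$. In particular
\begin{equation}\label{mu1}
\mu^2:=\EE\Big(\int v\Big)^2\le A^2/n.
\end{equation}
As an operator, $\EE\,w\otimes w$ lies between zero and the centered version of
$\EE\,v\otimes v$. Hence $\|\EE\,w\otimes w\|_2\le A^2/n$ as well.

Take independent copies $w_1,\dots,w_N$ of $w$, and put
$f_j=w_j/(2\kappa A\sqrt N)$. By the law of large numbers in
$L_2(P_0\otimes P_0)$, this family is feasible with probability tending to one. By
the same law in $L_2(P_0)$, $N^{-1}\sum_jw_j^2$ converges to $\tau^2$, where
$\tau(x)^2=\EE w(x)^2\le1$. Therefore
\begin{equation}\label{tau}
\|\tau\|_p\le2\kappa A\,r_n.
\end{equation}

\emph{Step 3: centering loses little.} For each $x$, the event
$E\cap\{|g(x)|\ge\delta\sigma(x)/2\}$ has probability at least $1/3$, and on it
$|v(x)|\ge\delta\sigma_1(x)/2$. Hence
\begin{equation}\label{point}
\sigma_1(x)\lesssim\big(\EE\,\mathbf 1_Ev(x)^2\big)^{1/2}\le\tau(x)+\mu.
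\end{equation}
Together with (\ref{mu1}), this gives $\int\sigma_1^2\lesssim\int\tau^p+1/n$. For
$p<2$ we need a better bound on $\mu$. Since $\int g=0$,
\[
\int v=\int_Bv-\int_Bg+\int_{B^c}(\phi(g)-g).
\]
Now $|\phi(t)-t|\le t^2$. Minkowski's inequality and (\ref{beta}) give
\[
\mu\le P_0(B)+\beta+\sqrt3\int\sigma_1^2\lesssim\int\sigma_1^2+\frac1n
\lesssim\int\tau^p+\frac1n.
\]
As $\mu\le1$, we have $\mu^p\le\mu$. So (\ref{point}) and (\ref{tau}) yield
$\int\sigma_1^p\lesssim r_n^p+1/n$. With (\ref{step1}), this proves the upper bound.

\medskip\noindent{\bf Lower bound.}
The next lemma shows that a clipped Gaussian field is hard to detect.

\begin{lemma}\label{clip}
Let $h_1,\dots,h_m$ be bounded functions with
$\eta:=n\|\sum_jh_j\otimes h_j\|_2\le1/4$, let $g=\sum_jZ_jh_j$, and let $0<t\le1$.
Suppose that $t\,\Clip g\in\Acal$ on an event $E$ that is invariant under
$Z\mapsto-Z$. Then every test has risk at least $1-2\eta/\PP(E)$ against $\Acal$.
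\end{lemma}

Take a feasible family, put $\sigma=(\sum_jf_j^2)^{1/2}\le1$, and suppose that
$r=\|\sigma\|_p>0$. Let $g=\delta\sum_jZ_jf_j$, where now $\delta>0$ is small.
Jensen's and Minkowski's inequalities give
\[
\EE\|g\|_p\ge\sqrt{2/\pi}\,\delta r,\qquad\EE\|g\|_p^2\le\delta^2r^2,\qquad
\EE\|g^2\|_p\le\sqrt3\,\delta^2r.
\]
By the Paley--Zygmund inequality, $\PP(\|g\|_p\ge\delta r/3)\ge1/7$. Since
$\|g-\Clip g\|_p\le2\|g^2\|_p$, we have $\PP(\|g-\Clip g\|_p>\delta r/6)\le21\delta$.
By (\ref{T}), $\PP(\|g\|_*>1/\kappa)\le\kappa^4\delta^2$. For small $\delta$, the
symmetric event
\[
E=\{\|g\|_*\le1/\kappa,\ \|\Clip g\|_p\ge\delta r/6\}
\]
therefore has probability at least $1/8$. On $E$ the function $\Clip g/\kappa$ is
bounded by one, belongs to $\Ucal$, and has $D_p(\Clip g/\kappa)\ge\delta r/(6\kappa)$.
By Lemma \ref{clip}, every test has risk at least $1-16\delta^2$ at this radius. This
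exceeds $\alpha$ for small $\delta$, and so $r_n\lesssim\epsilon_n^*$.

Finally, $\Ucal$ is convex and contains zero, and $t\mapsto D_p(tu)$ is continuous.
So there is $u\in\Ucal$ with $D_p(u)=\delta d_n$. Its squared Hellinger distance to
the null is at most $D_p(u)^p\le\delta/n$. The total variation distance between the
$n$-fold products is then at most $\sqrt\delta$. Taking $\sqrt\delta<1-\alpha$ gives
$d_n\lesssim\epsilon_n^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
The kernels in question have the form $G(x,y)=\langle K(x,\cdot),SK(y,\cdot)\rangle_*$,
where $S$ is a positive operator of trace at most one on the separable RKHS. They
satisfy $\|G\|_\infty\le1$. Any sequence of such operators has a subsequence that
converges in the weak operator topology to another one, and the kernels then converge
pointwise. By bounded convergence, a maximizer $G_n$ exists. Truncating its series
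shows that the maximum equals $r_n^p$.

Fix $u\in\Hcal$ and $a>\max\{\|u\|_*^2,n^2\gamma_{G_n}^2(u)\}$. For small $t>0$ put
$G^t=(1-at)G_n+t\,u\otimes u$. Its trace is at most $1-at+t\|u\|_*^2\le1$, and
\[
n^2\|G^t\|_2^2\le1-2at+2tn^2\gamma_{G_n}^2(u)+O(t^2)\le1.
\]
So $G^t$ satisfies both constraints. The reverse Minkowski inequality for the exponent
$p/2\le1$ gives
\[
r_n^2\ge\Big(\int G^t(x,x)^{p/2}dP_0(x)\Big)^{2/p}\ge(1-at)r_n^2+t\|u\|_p^2.
\]
Thus $\|u\|_p^2\le ar_n^2$, which proves (\ref{interp}). If $u\in\Ucal$ and
$D_p(u)>Ar_n$, then (\ref{interp}) forces $n\gamma_{G_n}(u)>A$. The remaining claims
follow from Theorem \ref{power}, and from Theorem \ref{main} with $\kappa=2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{spectral}]
Let $\Lambda=\max_k\min\{\lambda_k,\sqrt k/n\}$. For a feasible family put
$a_i=\sum_j\langle f_j,\varphi_i\rangle^2$. Then $\sum_ia_i/\lambda_i\le1$ and
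$\sum_ia_i^2\le n^{-2}$, so $\sum_ia_i\le\sqrt k/n+\lambda_{k+1}$ for every $k\ge0$.
Take the largest $k$ with $\lambda_k\ge\sqrt k/n$, or $k=0$ if there is none. This
gives $r_n^2\le2\Lambda$ for $p=2$, and hence for all $p\le2$.

Conversely, suppose that $\Lambda>0$ and let $k$ be the largest index attaining
$\Lambda$. Then $\lambda_k>\lambda_{k+1}$. The family
$f_j=(\Lambda/k)^{1/2}\varphi_j$, $j\le k$, is feasible and has
$\int\sum_jf_j^2=\Lambda$. Under the group assumption its span is invariant, so
$\sum_jf_j^2$ is invariant and therefore constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cotype}]
Apply Lemma \ref{dual} to $\{u\in\Ucal:D(u)\ge\epsilon\}$. In the second case
$\sigma\le\kappa$, so $\|\Sigma\|_2\le\kappa^2\|\Sigma'\|_2\le\kappa^2A^2/n$. The
family $f_j=\omega_j^{1/2}u_j/(\kappa A)$ is then feasible, and
$\epsilon\le\kappa AR_n$. For larger $\epsilon$ the first case must hold, and
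Theorem \ref{power} applies.

For the lower bound, take a feasible family with $R^2=\sum_jD(f_j)^2>0$, and put
$g=\delta\sum_jZ_jf_j$. By cotype 2, $\EE D(g)^2\ge\delta^2R^2/\kappa^2$. The second
and fourth moments of a seminorm of a Gaussian vector are comparable with a universal
constant (Ledoux and Talagrand, 1991, Corollary 3.2). By the Paley--Zygmund
inequality, $D(g)\ge\delta R/(2\kappa)$ with probability at least a universal
$q_0>0$. By (\ref{T}), $\|g\|_*\le1/(2\kappa)$ with probability at least
$1-4\kappa^4\delta^2$. For small $\delta$, both inequalities hold on a symmetric event
of probability at least $q_0/2$. On that event $|g|\le1/2$, so $\Clip g=g\in\Ucal$.
By Lemma \ref{clip}, every test has risk at least $1-4\delta^2/q_0$ at radius
$\delta R/(2\kappa)$. This exceeds $\alpha$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Let $P_0$ be uniform on $\{-1,1\}^N$, and let $\Hcal$ consist of the functions
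$u_\xi(x)=\xi^\top x$ with $\xi\in\RR^N$. Put $h=N^{1/4}/\log N$ and
$\delta=h/\sqrt n$. We choose $N$ large and then $n$ large.

\emph{The three problems.} By Maurey and Pisier (1976), an infinite dimensional Banach
space contains almost isometric copies of $\ell_q^N$ for every $N$ when $q$ is the
supremum of its types, and also when $q$ is the infimum of its cotypes. In (i) we may
thus take $\|u_\xi\|_*=|\xi|_2/\delta$ and $|\xi|_b/2\le D(u_\xi)\le|\xi|_b$, where
$b\in(2,\infty]$ depends only on $\mathbb B$. In (ii) we may take
$|\xi|_a/2\le\delta\|u_\xi\|_*\le|\xi|_a$, where $a\in[1,2)$ depends only on
$\mathbb B$. In both cases $\|u_\xi\|_\infty=|\xi|_1\le\|u_\xi\|_*$ for large $n$.

For (iii), move mass $n^{-2}$ to a second uniformly weighted copy of the cube. Define
$u_\xi(x)=\xi^\top x/\delta$ on that copy, and let $\|\cdot\|_*=\|\cdot\|_2$. Then
$u_\xi\in\Ucal$ exactly when $|\xi|_1\le\delta$, and in that case
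$D_p(u_\xi)\asymp|\xi|_2$ by Khintchine's inequality. The sample visits the second
copy with probability at most $1/n$, so it can be ignored below.

In each problem there are thus fixed exponents $a<b$ such that $\Ucal$ lies in
$\{|\xi|_a\le2\delta\}$, $\Ucal$ contains $\delta e_1,\dots,\delta e_N$, and
$D\asymp|\xi|_b$ on $\Ucal$.

\emph{A good test.} By Hoeffding's inequality, thresholding the largest absolute
coordinate of the sample mean has risk at most $\alpha$ against
$\{|\xi|_\infty\ge C_\alpha\sqrt{\log N/n}\}$. Since
$|\xi|_b\le|\xi|_a^{a/b}|\xi|_\infty^{1-a/b}$, this test detects at a radius of order
$\delta(\sqrt{\log N}/h)^{1-a/b}$, which is $o(\delta)$ as $N\to\infty$.

\emph{Quadratic tests.} It remains to show that no quadratic test has risk at most
$\alpha$ against $\delta e_1,\dots,\delta e_N$. Fix $N$, and suppose that such tests
exist for infinitely many $n$. Let $Y_n$ be the vector of the sums
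$n^{-1/2}\sum_l\chi(X_l)$ over all nonconstant Walsh functions $\chi$, with the $N$
coordinate functions listed first. Then $Y_n$ converges in law to a standard normal
vector $Z$ under the null, and to $Z+he_i$ under $\delta e_i$. The test rejects when
$Q_n(Y_n)>0$, for a nonzero polynomial $Q_n$ of degree at most two. Normalize so that
$\EE Q_n(Z)^2=1$, and pass to a subsequence along which $Q_n\to Q$. The zero set of
$Q$ has measure zero, so
\begin{equation}\label{shift}
\PP(Q(Z+he_i)>0)-\PP(Q(Z)>0)\ge1-\alpha,\qquad i=1,\dots,N.
\end{equation}
Write $Q(z)=z^\top Wz+y^\top z+y_0$ with $W$ symmetric. Then
$2\|W\|_{\HS}^2+|y|_2^2\le1$, and
\[
Q(Z+he_i)-Q(Z)=2h(WZ)_i+h^2W_{ii}+hy_i.
\]
For some $i\le N$ the second moment of this difference is at most
$Ch^4/N=C/\log^4N$. By Carbery and Wright (2001), $\PP(|Q(Z)|\le t)\le C\sqrt t$ with
$C$ universal. The left side of (\ref{shift}) is therefore at most
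$C\sqrt t+C/(t^2\log^4N)$. Taking $t=1/\log N$ gives a contradiction for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cauchy}]
The space $\Hcal$ consists of the functions $f-\int f\,dP_0$ with $f\in H^s(\RR)$,
and the norm is $\|f\|_{H^s}$. Constants may depend on $s$.

\emph{The boundary.} Take a feasible family, with kernel $G$ and diagonal $\sigma^2$.
Let $J_l=[l,l+1]$, let $m_l=P_0(J_l)\asymp(1+|l|)^{-2}$, and let $h_l$ be the norm of
$G$ in $L_2(J_l^2,dx\,dy)$. The density $p_0$ is of order $m_l$ on $J_l$, so
$\sum_lm_l^2h_l^2\lesssim n^{-2}$. Project each $f_j$ onto the piecewise polynomials
of degree less than $s$ on $N$ equal parts of $J_l$. This space has dimension $sN$,
and the error is at most $CN^{-s}\|f_j\|_*$. Hence
$\int_{J_l}\sigma^2dx\le\sqrt{sN}\,h_l+CN^{-2s}$. By H\"older's inequality,
\[
\|\sigma\|_1\lesssim\sum_lm_l\big(N^{1/4}h_l^{1/2}+N^{-s}\big)
\lesssim N^{1/4}n^{-1/2}\Big(\sum_lm_l^{2/3}\Big)^{3/4}+N^{-s}.
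\]
The series converges, and $N=\lceil n^{2/(4s+1)}\rceil$ gives
$r_n\lesssim n^{-2s/(4s+1)}$.

For the reverse bound, let $\psi$ be the $s$th derivative of a nonzero smooth function
supported in $(0,1)$. For a small constant $c$ put
\[
f_j(x)=cN^{-s}\psi(Nx-j)/p_0(x),\qquad 0\le j<N.
\]
Then $\sum_j\|f_j\|_*^2\lesssim c^2$, $\|\sigma\|_\infty\lesssim c$ and
$\|G\|_2\lesssim c^2N^{-2s-1/2}$. With the same $N$ the family is feasible, and
$\|\sigma\|_1\asymp N^{-s}$. Theorem \ref{main} gives the first claim.

\emph{The moderated test.} On the span of $\psi(\cdot-l)/p_0$, $0\le l<k$, we have
$\|f\|_2^2\gtrsim k^{-2}\|f\|_*^2$. By the min-max principle, $\lambda_k\gtrsim k^{-2}$.
It follows that $\|K_\varrho\|_2^2\gtrsim\min\{\varrho^{-1},\varrho^{-4}\}$.

Let $u_n=\sum_jf_j$, where $N$ is now the largest integer for which
$\|u_n\|_1\ge\epsilon_n$. Then $u_n\in\Ucal$ and
$\|u_n\|_\infty\asymp N^{-s}\asymp\epsilon_n$. Integrating by parts $s$ times gives
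$\gamma_K(u_n)\lesssim N^{-2s}$. Therefore, uniformly in $\varrho$,
\[
\frac{\gamma_{K_\varrho}^2(u_n)}{\|K_\varrho\|_2}
\lesssim\frac{\min\{\epsilon_n^2,\ \epsilon_n^4/\varrho^2\}}
{\min\{\varrho^{-1/2},\ \varrho^{-2}\}}\lesssim\epsilon_n^{5/2}=o(1/n).
\]
So $\EE_{u_n}W_{\varrho_n}\to0$. Also
$\EE_{u_n}K_\varrho(X,X')^2\le(1+\|u_n\|_\infty)^2\|K_\varrho\|_2^2$, and (\ref{var})
gives $\Var_{u_n}W_{\varrho_n}\le1+o(1)$. Cantelli's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sobolev}]
By Theorem \ref{main} it suffices to estimate $r_n$. Put $q=4s/(6s+d)$, so that
$q(3+d/(2s))=2$.

\emph{Upper bound.} We use the Cwikel--Lieb--Rozenblum inequality (Cwikel, 1977; see
Frank, 2014). For $d>2s$ it states that a subspace of $H^s(\RR^d)$ on which
$\Ecal_s(\nu)<\int W\nu^2dx$ for all $\nu\ne0$ has dimension at most
$C\int W_+^{d/(2s)}dx$.

Assume $I<\infty$, and take a feasible family with kernel $G$ and diagonal $\sigma^2$.
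All integrals below are over $\{p_0>0\}$. For $\lambda>0$ put $V=\lambda p_0^{-q}$. On
the span of the $f_j$ in $L_2(P_0)$, let $Q$ be the symmetric operator with
\[
\langle f,Qf\rangle=\int V(p_0f)^2dx-\Ecal_s(p_0f).
\]
This is finite because $f$ is bounded and $p_0\in L_1(dx)\cap L_2(dx)$. The number of
eigenvalues of $Q$ above $t>0$ is at most $C\int(V-t/p_0)_+^{d/(2s)}dx$. Integrating
against $2t\,dt$ gives
\[
\|Q_+\|_{\HS}^2\le C\int p_0^2V^{2+d/(2s)}dx=C\lambda^{2+d/(2s)}I.
\]
Moreover $\sum_j\langle f_j,Qf_j\rangle\le\|Q_+\|_{\HS}\|G\|_2$ and
$\sum_j\Ecal_s(p_0f_j)\le M^2$. By the Cauchy--Schwarz inequality,
\[
\|\sigma\|_1^2\le I\int p_0^{2-q}\sigma^2dx
\le I\big(M^2/\lambda+C\lambda^{d/(4s)}I^{1/2}/n\big).
\]
Choose $\lambda=(M^2n/I^{1/2})^{4s/(4s+d)}$. Then $IM^2/\lambda=b_n^2$, and
$r_n\lesssim b_n$.

\emph{Lower bound.} Take finitely many disjoint cubes $J_l$ and numbers $m_l>0$ with
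$p_0\ge m_l$ on $J_l$. By continuity, $I'=\sum_lm_l^q|J_l|$ can be made larger than any
given number below $I$. Define $\lambda$ as before, with $I'$ in place of $I$. For
large $n$, split $J_l$ into cubes of side $h_l\asymp(m_l^q/\lambda)^{1/(2s)}$. On each
small cube, let $p_0f_j$ be a rescaled copy of a fixed smooth bump with integral zero,
of height $a_l=cMm_l^q/\sqrt{\lambda I'}$. The supports are disjoint, so
\[
\sum_j\Ecal_s(p_0f_j)\asymp\sum_l|J_l|a_l^2h_l^{-2s}\asymp c^2M^2,\qquad
\|G\|_2^2\lesssim\sum_l|J_l|a_l^4h_l^dm_l^{-2}\asymp c^4/n^2.
\]
Also $\|\sigma\|_\infty\to0$. The family is thus feasible for small $c$ and large $n$.
Finally $\|\sigma\|_1\asymp\sum_l|J_l|a_l=cM\sqrt{I'/\lambda}$, which is $cb_n$ with
$I'$ in place of $I$. Both lower bounds follow.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and
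high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.} 47.
\item Balasubramanian, K., Li, T. and Yuan, M. (2021). On the optimality of
kernel-embedding based goodness-of-fit tests. \emph{J. Mach. Learn. Res.} 22.
arXiv:1709.08148.
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection.
\emph{Bernoulli} 8.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for
polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.} 8.
\item Chhor, J. and Carpentier, A. (2020). Sharp local minimax rates for goodness-of-fit
testing in multivariate binomial and Poisson families and in multinomials.
arXiv:2012.13766.
\item Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for
H\"older-continuous densities: sharp local minimax rates. arXiv:2109.04346.
\item Comminges, L. and Dalalyan, A. (2013). Minimax testing of a composite null
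hypothesis defined via a quadratic functional in the model of regression.
\emph{Electron. J. Stat.} 7.
\item Cwikel, M. (1977). Weak type estimates for singular values and the number of bound
states of Schr\"odinger operators. \emph{Ann. of Math.} 106.
\item Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of
discrete distributions. \emph{FOCS}.
\item Ermakov, M. (1990). Minimax detection of a signal in a Gaussian white noise.
\emph{Theory Probab. Appl.} 35.
\item Frank, R. (2014). Cwikel's theorem and the CLR inequality.
\emph{J. Spectr. Theory} 4.
\item Gogolashvili, D. (2026). Minimax estimation of kernel Stein discrepancy: trace
versus Hilbert--Schmidt scales. arXiv:2607.03367.
\item Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B. and Smola, A. (2012). A
kernel two-sample test. \emph{J. Mach. Learn. Res.} 13.
\item Hagrass, O. and Sriperumbudur, B. (2026). Regularization vs.\ convolution in
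kernel-based hypothesis testing. arXiv:2611.06778.
\item Hagrass, O., Sriperumbudur, B. and Li, B. (2024). Spectral regularized kernel
goodness-of-fit tests. \emph{J. Mach. Learn. Res.} 25. arXiv:2308.04561.
\item Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing
under Gaussian Models}. Springer.
\item Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in
Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46.
\item Kwapie\'n, S. (1972). Isomorphic characterizations of inner product spaces by
orthogonal series with vector valued coefficients. \emph{Studia Math.} 44.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, T. and Yuan, M. (2019). On the optimality of Gaussian kernel based
nonparametric tests against smooth alternatives. arXiv:1909.03302.
\item Maurey, B. and Pisier, G. (1976). S\'eries de variables al\'eatoires vectorielles
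ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach.
\emph{Studia Math.} 58.
\item Neykov, M. (2023). Signal detection with quadratically convex orthosymmetric
constraints. Preprint.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces.
\emph{Lecture Notes in Math.} 1206.
\item Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023). MMD
aggregated two-sample test. \emph{J. Mach. Learn. Res.} 24.
\item Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance
optimal identity testing. \emph{SIAM J. Comput.} 46.
\item Zhang, X. (2026). Tilt and hide: instance-optimal identity testing at every distance
and confidence level. arXiv:2612.38951.
\end{list}}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{dual}]
We first identify $\Gcal_n$, up to null sets, with the set of symmetric
$G\in L_\infty(P_0\otimes P_0)$ such that $|G|\le1$, $\|G\|_2\le1/n$, and the integral
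operator of $G$ is positive. Such a $G$ has an expansion $\sum_kg_k\otimes g_k$ in
$L_2$. For $\Phi=(g_1,\dots,g_N)$ and any measurable $B$,
\[
\Big|\int_B\Phi\Big|^2\le\langle G,\mathbf 1_B\otimes\mathbf 1_B\rangle\le P_0(B)^2.
\]
Taking $B=\{y^\top\Phi>1\}$ for a countable dense set of unit vectors $y$ shows that
$|\Phi|\le1$ almost everywhere. So $\sum_kg_k^2\le1$ after a change on a null set, as
required. The reverse inclusion is clear.

It follows that $\Gcal_n$ is convex and weak$^*$ compact. For $u\in L_1(P_0)$, the map
$G\mapsto\gamma_G^2(u)$ is linear and weak$^*$ continuous. If the first alternative
fails, compactness gives $u_1,\dots,u_m\in\Acal$ for which it already fails. The compact
convex set $\{(\gamma_G^2(u_j))_j:G\in\Gcal_n\}$ is then disjoint from
$[A^2/n^2,\infty)^m$. A separating hyperplane gives probability weights $\omega_j$ with
$\langle G,\Sigma\rangle\le A^2/n^2$ on $\Gcal_n$. Rescaling $G$ gives (\ref{small}).

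Finally take $G(x,y)=\ell(x)\Sigma'(x,y)\ell(y)$. Then $\|G\|_\infty\le1$,
$\|G\|_2\le\|\Sigma'\|_2$ and $\langle G,\Sigma\rangle=\|\Sigma'\|_2^2$. By
(\ref{small}), $\|\Sigma'\|_2^2\le A^2\max\{\|\Sigma'\|_2/n,n^{-2}\}$. Since $A\ge1$,
this gives $\|\Sigma'\|_2\le A^2/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clip}]
Define $J:\RR^m\to L_2(P_0)$ by $Jz=\sum_jz_jh_j$, and let $\Pi$ be the centering
projection. Let $Z,Z',Y,Y'$ be independent standard normal vectors. Put $g=JZ$,
$g'=JZ'$ and
\[
\zeta=n\langle\Clip g,\Clip g'\rangle=n\langle\phi(g),\Pi\phi(g')\rangle.
\]
We claim that $\EE e^\zeta\le1+7\eta^2$. By uniform approximation, it suffices to prove
this when $\phi$ is smooth, bounded, odd and 1-Lipschitz.

The Maurey--Pisier inequality (Pisier, 1986, Theorem 2.2) states that
$\EE e^{F(Z)}\le\EE e^{(\pi/2)Y^\top\nabla F(Z)}$ for smooth Lipschitz $F$ with
$\EE F(Z)=0$. Apply it in $Z$, and then in $Z'$. At each stage the function is odd in
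the variable concerned, so it has mean zero. We obtain
\[
\EE e^\zeta\le\EE\exp(Y^\top WY'),\qquad W=\frac{\pi^2n}4\,J^*HJ,
\]
where $H$ is the operator $f\mapsto\phi'(g)\,\Pi(\phi'(g')f)$. It has norm at most one
and depends only on $Z$ and $Z'$. H\"older's inequality for Schatten norms gives
\[
\|J^*HJ\|_{\HS}\le\|J\|_{S_4}^2=\|JJ^*\|_{\HS}=\eta/n.
\]
Thus $\|W\|_{\HS}^2\le7\eta^2<1/2$. If $s_k$ are the singular values of $W$, then
\[
\EE[\exp(Y^\top WY')\mid Z,Z']=\prod_k(1-s_k^2)^{-1/2}\le(1-7\eta^2)^{-1/2}\le1+7\eta^2,
\]
which proves the claim.

Let $\bar P$ be the mixture of the laws $P_{t\Clip g}^{\otimes n}$ conditional on $E$,
and let $E'$ be the copy of $E$ for $Z'$. Since $E$ is symmetric and $\zeta$ is odd in
$Z$,
\[
1+\chi^2(\bar P,P_0^{\otimes n})=\EE[(1+t^2\zeta/n)^n\mid E,E']
\le\EE[\cosh(t^2\zeta)\mid E,E']\le1+\frac{\EE\cosh\zeta-1}{\PP(E)^2}.
\]
As $\EE\cosh\zeta=\EE e^\zeta$, we get $\chi^2\le7\eta^2/\PP(E)^2$. Every test has risk
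at least $1-\frac12\sqrt{\chi^2}\ge1-2\eta/\PP(E)$.
\end{proof}

\end{document}
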